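# On the number of switches needed to learn matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harizanov and Stephan studied how recursively enumerable subspaces, and more generally the recursively enumerable flats of a recursive matroid, can be learned by switching between positive and negative data. Their learners for vector spaces switch at most once, while one of their matroids admits no bound. We determine what lies between. The switch complexity of a learnable matroid is the least ordinal bound on switches met by any learner, recursive or not. For matroids linear over a given infinite recursive field, its ordinal values are exactly the recursive ordinals, and each is realized by a matroid with an optimal recursive learner. Over a finite field, the ordinal values are exactly 0, 1 and 2. Whenever an ordinal bound exists, some hyperarithmetical learner is optimal. However, no single hyperarithmetical oracle suffices for all matroids, and the halting problem already fails at complexity 2. Finally, over every infinite recursive field there is a 0-thin space whose recursively enumerable superspaces have a recursive explanatory learner with one switch. This refutes one implication in Theorem 3.1 of Harizanov and Stephan.

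*Keywords:* Inductive inference; Learning algebraic structures; Switching type of information; Recursive matroids; Ordinal bounds

## 1. Introduction

Gold [4] distinguished learning from text, where only members of the target are shown, from learning from an informant, where nonmembers are shown as well. Jain and Stephan [6] introduced intermediate models in which the learner chooses which type of data to request. They showed that, for unrestricted classes of languages, the number of switches between the two types gives a proper hierarchy.

For classes of substructures, the difficulty of learning often reflects the underlying algebra, as Stephan and Ventsov [14] found for ideals of rings. Harizanov and Stephan [5] studied switching for the recursively enumerable (r.e.) superspaces of a vector space and for the r.e. flats of a matroid. Their learners for vector spaces switch at most once, and they exhibited matroids that need unboundedly many switches. They compared this with the hierarchy of [6], but gave no matroid at an intermediate level. They also proved that every learnable matroid has a learner recursive in the halting problem $K$. Later work on matroids by Gao, Stephan, Wu and Yamamoto [3] concerns behaviourally correct and partial learning from text.

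Here we find all the intermediate levels. Switches are counted by ordinals, as Freivalds and Smith [2] counted mind changes. Over an infinite recursive field, every recursive ordinal is the exact number of switches needed for some linear matroid (Section 3). The upper bounds are met by recursive explanatory learners, and the lower bounds hold against arbitrary behaviourally correct learners. The same construction shows that the theorem on $K$ cannot be made to preserve the number of switches, even if $K$ is replaced by any other hyperarithmetical oracle (Section 4). Over a finite field the hierarchy collapses: if learners need not be recursive, any ordinal bound can be lowered to 2, and this is sharp (Section 5). Section 6 gives a counterexample to the characterization of explanatory learning from switching in [5].

## 2. Preliminaries

### 2.1. Notions from recursion theory

We write $W_e$ for the $e$th r.e. set and $W_{e,s}$ for its finite part enumerated by stage $s$. The ordinal $2\alpha$ is the product $2\cdot\alpha$. Thus every ordinal below $2\alpha$ is $2\beta$ or $2\beta+1$ for some $\beta<\alpha$.

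Trees are countable and rooted, and $\mu\preceq\nu$ means that $\mu$ is $\nu$ or an ancestor of $\nu$. A tree is recursive if its set of nodes and its parent function are. A *labelling* assigns ordinals to nodes so that each child has a smaller label than its parent. The least labelling of a well-founded tree is its rank function.

We use two classical facts due to Kleene and Spector; see [9,12].

- **(H1)** For every hyperarithmetical set $J$ there are uniformly recursive trees $T_j$ of finite sequences such that $T_j$ is well-founded iff $j\in J$. The ranks of the well-founded $T_j$ are bounded by a recursive ordinal.
- **(H2)** Let $\Gamma$ be a positive arithmetical operator and $I_\alpha=\Gamma(\bigcup_{\beta<\alpha}I_\beta)$. Every element of some $I_\alpha$ belongs to one with $\alpha$ recursive. The sequence of the $I_\alpha$ along any recursive well-ordering is hyperarithmetical.

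### 2.2. Notions from algebra

Let $F$ be a recursive field and $V_\infty$ the vector space over $F$ with basis $\epsilon_0,\epsilon_1,\ldots$. Put $E_m=\operatorname{span}\{\epsilon_n:n<m\}$. Identifying vectors with their codes, let $V_e$ and $V_{e,s}$ be the spans of $W_e$ and $W_{e,s}$. For an r.e. subspace $V$, the class of its r.e. superspaces is $\mathcal L(V)$. The space $V$ is *0-thin* [7] if it has infinite codimension and $V_\infty$ is the only member of $\mathcal L(V)$ of infinite dimension over $V$.

As in [5], a *recursive matroid* is a recursive set $X$ with a finitary closure operator $\Phi$ that satisfies the exchange axiom, such that an index of $\Phi(W_e)$ can be computed from $e$. Closed sets are called *flats* (submatroids in [5]), and $\mathcal L$ denotes the class of r.e. flats. A member of $\mathcal L$ is *small* if it has finite dimension and *large* otherwise. Every flat of finite dimension is r.e. The *covers* of a flat $Y$ are the flats $\Phi(Y\cup\{x\})$ with $x\notin Y$. Distinct covers intersect in $Y$.

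The matroid is *$F$-linear* if there are a recursive map $v:X\to V_\infty$ and an r.e. subspace $V$ such that
$$\Phi(Y)=\{x: v(x)\in V+\operatorname{span}v(Y)\}.$$
When $v$ is the identity, $\mathcal L=\mathcal L(V)$.

### 2.3. Notions from learning theory

We use the protocol of [5]. In each round the learner outputs an r.e. index and requests a datum of type 1 (a member of the target) or type 0 (a nonmember). The teacher supplies such a datum or a pause. If almost all requests have the same type, all data of that type must eventually be supplied.

A learner *SwBC-learns* a class if, for each target in the class and each such teacher, almost all hypotheses are correct. It *SwEx-learns* the class if the hypotheses also converge to one index. **Learners are arbitrary functions unless stated otherwise**, and *learnable* means *SwBC*-learnable.

A *history* is a finite sequence of answers. For a given learner, its *data* are the sets $(P,N)$ of positive and negative answers, and its *mode* is the type of the next request. It is *consistent* with $Y$ if $P\subseteq Y$ and $N\cap Y=\emptyset$. The members of $\mathcal L$ satisfying these two conditions form $\mathcal L(P,N)$. A *switch* is a change of mode.

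**Definition 2.1.** A learner for $\mathcal L$ makes *at most $\alpha$ switches* if the histories consistent with members of $\mathcal L$ can be given ordinal counters $c(\sigma)\le\alpha$ that never increase under extension and decrease at each switch. For learnable $\mathcal L$, the *switch complexity* $\operatorname{sw}(\mathcal L)$ is the least such $\alpha$ over all *SwBC*-learners. It is $\infty$ if there is no such ordinal.

A matroid of finite dimension has complexity 0: request positive data and conjecture the least index of $\Phi(P)$. For the rest of this section, assume that the matroid has infinite dimension and that $\mathcal L$ is learnable.

**Lemma 2.2.**

(a) *Every large flat has only finitely many covers.*

(b) *Let $M$ learn $\mathcal L$ and let $\sigma$ be consistent with $Y\in\mathcal L$. Then $\sigma$ has an extension consistent with $Y$ whose mode is 0 if $Y$ is large and 1 if $Y$ is small.*

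**Proof.** (a) By [5, Theorem 2.2], which holds for arbitrary learners, no member $Y$ of a learnable class has the following property: for every finite $D$ there are members $U\subsetneq Y\subsetneq U'$ agreeing with $Y$ on $D$. A large flat with infinitely many covers has this property. Take $U=\Phi(D\cap Y)$ and a cover $U'$ missing $D-Y$.

(b) Suppose that all extensions of $\sigma$ consistent with $Y$ have the other mode. We use the locking argument of [1]. There is such an extension $\tau$ beyond which all hypotheses on histories consistent with $Y$ are correct for $Y$. Otherwise the teacher could alternately force a wrong hypothesis and supply the next datum. Let $(P,N)$ be the data of $\tau$.

If $Y$ is large, continue $\tau$ by listing $Y'=\Phi(P)\subsetneq Y$. If $Y$ is small, choose $x\notin\Phi(Y\cup N)$. By exchange, $Y'=\Phi(Y\cup\{x\})$ misses $N$, and we continue $\tau$ by listing $X-Y'$. In both cases the dialogue is legal for $Y'$ and stays consistent with $Y$. Hence $M$ fails on $Y'$. □

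The next definition plays the role that accumulation order plays for mind changes in the work of Luo and Schulte [8]. Define sets $S^1_\alpha$ and $S^0_\alpha$ of pairs of finite sets by induction on $\alpha$.

- $(P,N)\in S^1_\alpha$ iff for every large $Y\in\mathcal L(P,N)$ there are $\beta<\alpha$ and a finite $P'$ with $P\subseteq P'\subseteq Y$ and $(P',N)\in S^0_\beta$.
- $(P,N)\in S^0_\alpha$ iff for every small $Y\in\mathcal L(P,N)$ there are $\beta<\alpha$ and a finite $N'$ with $N\subseteq N'\subseteq X-Y$ and $(P,N')\in S^1_\beta$.

These sets increase with $\alpha$. By induction, they are closed under enlarging $P$ and $N$.

**Theorem 2.3.**

(a) *If a learner for $\mathcal L$ has counter $\alpha$, mode $y$ and data $(P,N)$ at some history, then $(P,N)\in S^y_\alpha$.*

(b) *We have $\operatorname{sw}(\mathcal L)\le\alpha$ iff $(\emptyset,\emptyset)\in S^0_\alpha\cup S^1_\alpha$. In particular, $\operatorname{sw}(\mathcal L)\ne0$.*

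(c) *If $\operatorname{sw}(\mathcal L)$ is an ordinal, then it is recursive and is attained by a hyperarithmetical SwEx-learner.*

**Proof.** We prove (a) by induction on $\alpha$. Let $Y\in\mathcal L(P,N)$ be large if $y=1$ and small if $y=0$. Extend the history by Lemma 2.2(b), stopping at the first switch. Only data of type $y$ are added, and the counter drops. The induction hypothesis gives the required pair. This also proves the forward direction of (b).

Conversely, let $(\emptyset,\emptyset)\in S^y_\alpha$. Start in mode $y$ with counter $\alpha$. In mode $z$ with counter $\beta$, switch as soon as the data lie in $S^{1-z}_\delta$ for some $\delta<\beta$, and take the least such $\delta$ as the new counter. The mode eventually stabilizes, so all data of that type appear. By the definition of the sets and their closure under enlarging the data, the final mode is 1 on small targets and 0 on large targets.

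In mode 1, conjecture the least index of $\Phi(P)$. This converges correctly on small targets. In mode 0 at round $t$, conjecture the least $e\le t$ such that $W_e$ is a flat missing $N$ whose covers all meet $N$, or 0 if there is none. A large target $Y$ eventually passes this test by Lemma 2.2(a). A flat not contained in $Y$ eventually meets $N$. A flat properly contained in $Y$ has a cover inside $Y$ and never passes. So the hypotheses converge to the least index of $Y$.

Finally, the $S^y_\alpha$ are the stages of a positive arithmetical induction, and this learner is arithmetical in the stages up to $\alpha$. Hence (c) follows from (H2). □

## 3. Matroids over infinite fields

In Sections 3 and 4, $F$ is an infinite recursive field. We first give a learner for families of sets arranged along a tree. We then realize such families as the proper large flats of a matroid.

**Lemma 3.1.** *Let $T$ be a tree with at least two nodes and a labelling $o$. Attach sets $H_\nu,B_\nu\subseteq\mathbb N$ to the nonroot nodes. Suppose that the $H_\nu$ are infinite with pairwise finite intersections, that $B_\nu$ meets $H_\nu$, and that $B_\mu$ meets $H_\nu$ only if $\mu\preceq\nu$.*

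*Then the class consisting of $\mathbb N$, the finite sets and the $H_\nu$ has a SwEx-learner with at most $2o(\mathrm{root})$ switches. If the root has a single child $\nu$, then $2o(\nu)+1$ switches suffice. The learners are recursive if $T$ is recursive and the attached sets are uniformly recursive.*

**Proof.** The learner keeps a current node $\nu$ and switches at most once per round.

- In mode 1, its counter is $2o(\nu)$ and it conjectures the finite set $P$. It searches for $\mu\succ\nu$ such that $P$ meets $B_\mu$. On finding one, it moves to the child of $\nu$ leading to $\mu$ and switches.
- In mode 0, its counter is $2o(\nu)+1$. It conjectures $\mathbb N$ if $N=\emptyset$, and $H_\nu$ otherwise. When $N$ meets $H_\nu$, it switches and stays at $\nu$.

It starts at the root in mode 1 or, for the second bound, at the single child in mode 0. Every switch lowers the counter, so the node and mode stabilize.

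On a finite target the final mode is 1, because each $H_\nu$ is infinite. On the target $\mathbb N$ the learner reaches mode 0 and remains there. In both cases it succeeds.

On the target $H_\lambda$, the rules maintain $\nu\preceq\lambda$, with $\nu\ne\lambda$ in mode 1. The final mode cannot be 1, since $B_\lambda$ meets $H_\lambda$. So the final mode is 0 and $H_\nu\subseteq H_\lambda$, which forces $\nu=\lambda$. □

Now let $T$ be an infinite recursive tree with a labelling $o$, and let $\kappa:T\to\mathbb N$ be recursive. Number the nodes effectively as $0,1,2,\ldots$, so that 0 is the root and the parent $p(i)$ of $i$ is less than $i$.

**Theorem 3.2.** *There is an $F$-linear recursive matroid $(\mathbb N,\Phi)$ with uniformly $K$-recursive flats $H_0=\emptyset,H_1,H_2,\ldots$ that has the following properties, where $U(j,k)=\Phi(H_j\cap[0,k))$.*

(a) *Small flats are finite. The large flats are exactly $\mathbb N$ and the $H_i$ with $i>0$.*

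(b) *There are pairwise disjoint infinite sets $B_i$ with $H_i=U(p(i),\kappa(i))\cup B_i$ for $i>0$.*

(c) *The class $\mathcal L$ has a recursive SwEx-learner with at most $2o(0)$ switches. If the root has a single child, it has one with at most $2o(1)+1$ switches.*

**Proof.** We use $v(n)=\epsilon_n$ and build $V=\bigcup_sV^s$ from finite-dimensional spaces $V^s$. We also build linear functionals $f_i$ vanishing on $V$, and write $f_i(n)$ for $f_i(\epsilon_n)$. The flat $H_i$ will be the zero set of $f_i$. Our requirements, which put elements into the closures of r.e. sets, adapt those used for thin spaces in [7].

*Construction.* Fix a recursive sequence of distinct nonzero elements $a_n\in F$ and uniformly recursive, pairwise disjoint, infinite sets $D_{i,s}$. Let $f_0(n)=1$ for all $n$.

To *define $f_i$ at stage $s$*, where $i>0$, choose $m\ge\kappa(i)$ with $V^s\subseteq E_m$. Let $C\subseteq[0,m)$ be the closure, computed with $V^s$ in place of $V$, of
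$$\{n<\kappa(i):f_{p(i)}(n)=0\}.$$
On $E_m$, choose $f_i$ so that it vanishes on $V^s$ and its zeros in $[0,m)$ are exactly $C$. This is possible because, among the functionals vanishing on $V^s$ and $C$, each unwanted zero defines a proper subspace. Finitely many proper subspaces cannot cover a vector space over an infinite field, so a search succeeds. Put $B_{i,s}=D_{i,s}-[0,m)$, and for $n\ge m$ let
$$f_i(n)=\begin{cases}0&\text{if }n\in B_{i,s},\\ a_n^{\,i}&\text{otherwise.}\end{cases}$$
Call $(i,s)$ a *version* of $i$. Its zero set is $H_{i,s}=C\cup B_{i,s}$.

At stage 0, let $V^0=\{0\}$ and define $f_1,f_2,\ldots$ in order. At stage $s+1$, where $s=\langle r,t\rangle$ and $r=\langle e,x\rangle$, requirement $r$ *acts* if it has not acted before and some $w\in\operatorname{span}\{\epsilon_n:n\in W_{e,s}\}$ satisfies
$$f_i(\epsilon_x-w)=0\quad\text{for all }i\le r+1.$$
In that case, let $V^{s+1}=V^s+F(\epsilon_x-w)$ and redefine all $f_i$ with $i>r+1$, in order. Otherwise nothing changes. The test is a finite linear system and the definitions are uniform in $i$, so the construction is effective.

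*Verification.* The current functionals always vanish on the current space. Each $f_i$ is redefined finitely often, and $f_0,f_1$ never are. Let $f_i,H_i,B_i$ now refer to the last versions, and put $B_0=\emptyset$. The $H_i$ are recursive flats whose indices can be computed from $K$. Their pairwise intersections are finite.

When $f_i$ is last defined, $f_{p(i)}$ is already final. Thus
$$H_{p(i)}\cap[0,\kappa(i))\subseteq C\subseteq U(p(i),\kappa(i)).$$
Since $H_i=C\cup B_i$ is a flat, (b) follows.

Consider a finite combination $f=\sum_{i\in J}c_if_i$ with $|J|\ge2$ and all $c_i\ne0$. For almost all $n$,
$$f(n)=\sum_{i\in J,\ n\notin B_i}c_i\,a_n^{\,i}.$$
At most one term is omitted, so $f(n)$ is the value at $a_n$ of one of finitely many nonzero polynomials. Hence $f$ has only finitely many zeros in $\mathbb N$. This proves:

$(*)$ A nontrivial combination of the $f_i$ that vanishes on an infinite $Y\subseteq\mathbb N$ consists of a single term $cf_i$, and $Y\subseteq H_i$.

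An infinite $Y$ lies in at most one $H_i$. By $(*)$, all the other functionals are linearly independent on $Y$. They vanish on $V$, so $Y$ has infinite dimension. Thus small flats are finite.

Let $Y=W_e$ be an infinite flat. Put $Y^*=H_i$ if $Y\subseteq H_i$, and $Y^*=\mathbb N$ if there is no such $i$. Take $x\in Y^*$ and $r=\langle e,x\rangle$. By $(*)$, every combination of $f_0,\ldots,f_{r+1}$ vanishing on $Y$ vanishes at $x$. By linear algebra, some $w\in\operatorname{span}\{\epsilon_n:n\in Y\}$ agrees with $\epsilon_x$ under all these functionals. Requirement $r$ therefore acts at some stage, and $x\in\Phi(Y)=Y$. So $Y=Y^*$, which proves (a).

For (c), form the recursive tree of *all* versions. The parent of $(i,s)$ is the version of $p(i)$ used to define it, or the root if $p(i)=0$. Its label is $o(i)$. The finite part $C$ of $H_{i,s}$ lies in the zero set of that parent, because the parent's functional vanishes on $V^s$. By induction, $H_\nu\subseteq\bigcup_{\mu\preceq\nu}B_\mu$ for every version $\nu$. All these sets are uniformly recursive, and node 1 has only one version. Lemma 3.1 now gives the required learners for a superclass of $\mathcal L$. □

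For lower bounds, define by induction that $(j,k)$ is *$\alpha$-rich* if, for every $\beta<\alpha$, node $j$ has infinitely many children $i$ such that $\kappa(i)=k$ and $(i,k')$ is $\beta$-rich for all $k'$.

**Lemma 3.3.** *Suppose that $(j,k)$ is $\alpha$-rich and $U(j,k)\in\mathcal L(P,N)$. Then $(P,N)\notin S^1_\gamma$ for $\gamma<2\alpha$, and $(P,N)\notin S^0_\gamma$ for $\gamma\le2\alpha$.*

**Proof.** For each $\alpha$, the second assertion follows from the first by applying the definition of $S^0_\gamma$ to the small flat $U(j,k)$. We prove the first by induction on $\alpha$.

Suppose that $(P,N)\in S^1_\gamma$ with $\gamma\le2\beta+1$ and $\beta<\alpha$. Among the infinitely many children given by richness for $\beta$, choose $i$ with $B_i\cap N=\emptyset$. Then $H_i=U(j,k)\cup B_i$ is a large member of $\mathcal L(P,N)$. Hence $(P',N)\in S^0_\delta$ for some finite $P'\subseteq H_i$ and some $\delta\le2\beta$. If $k'$ exceeds all members of $P'$, then $U(i,k')\in\mathcal L(P',N)$. Since $(i,k')$ is $\beta$-rich, this contradicts the induction hypothesis. □

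**Theorem 3.4.** *For every infinite recursive field $F$ and every recursive ordinal $\delta$, there is an $F$-linear recursive matroid with $\operatorname{sw}(\mathcal L)=\delta$ for which a recursive SwEx-learner attains this bound.*

**Proof.** For $\delta=0$ take a matroid of finite dimension. For $\delta=1$ take the space of Theorem 6.1 below. Every other $\delta$ is $2\alpha$ or $2\alpha+1$ with $\alpha\ge1$.

Code the ordinals below $\alpha$ by a recursive well-ordering. Let $T$ consist of the sequences
$$((\beta_1,k_1,m_1),\ldots,(\beta_l,k_l,m_l)),\qquad \alpha>\beta_1>\cdots>\beta_l,\quad k_i,m_i\in\mathbb N.$$
A nonempty sequence has label $\beta_l$ and $\kappa$-value $k_l$. The root has label $\alpha$ and $\kappa$-value 0. By induction on labels, every pair $(j,k)$ is $o(j)$-rich. Theorem 3.2 gives a recursive learner with $2\alpha$ switches. Lemma 3.3, applied to $(\emptyset,\emptyset)$, and Theorem 2.3(b) exclude every smaller bound.

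For $2\alpha+1$, add a new root with label $\alpha+1$, so that the old root becomes node 1. Theorem 3.2 gives the upper bound. Every pair $(1,k)$ is $\alpha$-rich, and each finite $P\subseteq H_1$ lies in some $U(1,k)$. By Lemma 3.3, $(P,\emptyset)\notin S^0_{2\alpha}$ for all such $P$. Thus $(\emptyset,\emptyset)\notin S^0_{2\alpha}$, and the large flat $H_1$ shows that $(\emptyset,\emptyset)\notin S^1_{2\alpha}$. □

## 4. Oracles for optimal learning

By [5, Theorem 5.4], every learnable matroid has a $K$-recursive learner. We now show that keeping the number of switches optimal can require arbitrarily complicated hyperarithmetical oracles.

**Lemma 4.1.** *In Theorem 3.2, let the root have a recursive sequence of distinct children $\nu_0,\nu_1,\ldots$ with $\kappa(\nu_n)=0$. Suppose that $(\nu_n,h(n))$ is $\alpha$-rich for every $n$. Then $\operatorname{sw}(\mathcal L)\ge2\alpha$. Moreover, if $M$ learns $\mathcal L$ with at most $2\alpha+1$ switches, then $M\oplus K$ computes a function $g\ge h$.*

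**Proof.** The first claim follows from Lemma 3.3 and Theorem 2.3(b).

By Lemma 2.2(b), fix a history $\sigma$ in mode 1 that is consistent with the flat $\emptyset$. The flats $H_{\nu_n}=B_{\nu_n}$ are pairwise disjoint, so $\sigma$ is consistent with almost all of them. For such $n$, use $M\oplus K$ to find an extension of $\sigma$ in mode 0 that is consistent with $H_{\nu_n}$. One exists by Lemma 2.2(b).

A switch has occurred, so the data $(P,N)$ of this extension lie in $S^0_{2\alpha}$ by Theorem 2.3(a). By Lemma 3.3, $U(\nu_n,h(n))\notin\mathcal L(P,N)$. This flat misses $N$, so it does not contain $P$. As $P\subseteq H_{\nu_n}$, we get $\max P\ge h(n)$. Put $g(n)=\max P$, and use a finite table for the exceptional $n$. □

**Theorem 4.2.** *Over every infinite recursive field there is a linear recursive matroid with $\operatorname{sw}(\mathcal L)=2$ that has no $K$-recursive SwBC-learner with at most three switches. It has a recursive SwEx-learner with four.*

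**Proof.** Enumerate the jump $K'$ relative to $K$, using stages $1,2,\ldots$. Let $h(n)$ be the stage at which $n$ appears, or 0 if it never does. No $K$-recursive function majorizes $h$, and the graph of $h$ is $\Pi^0_2$. Choose a recursive $q$ such that $W_{q(n,k)}$ is infinite iff $k=h(n)$.

Give the root children $\nu_n$ with $\kappa(\nu_n)=0$. For each $k$ and each stage at which $W_{q(n,k)}$ grows, give $\nu_n$ a child with $\kappa$-value $k$. Label the three levels $2,1,0$. Each $(\nu_n,h(n))$ is 1-rich. By Theorem 3.2 and Lemma 4.1, it remains only to show that $(\emptyset,\emptyset)\in S^1_2$.

Every large flat contains an element $x$ of one of two kinds: $x\in B_j$ for a node $j$ of depth 2, or $x\in B_{\nu_n}-U(\nu_n,h(n))$ for some $n$. It suffices to show $(\{x\},\emptyset)\in S^0_1$ for such $x$. That is, given a small flat $Y\ni x$, we need a finite set outside $Y$ that meets every large flat containing $x$.

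For the first kind, the only such flats are $H_j$ and $\mathbb N$, so any element of $H_j-Y$ will do. For the second kind, they are among $\mathbb N$, $H_{\nu_n}$ and the $H_j$ where $j$ is a child of $\nu_n$ with $\kappa(j)\ne h(n)$. Choose $y\in H_{\nu_n}-Y$. All these flats contain $y$, except possibly the finitely many $H_j$ with $\kappa(j)\le y$. Add one element of $H_j-Y$ for each exception. □

**Theorem 4.3.** *For every infinite recursive field $F$ and every hyperarithmetical set $A$, there are a recursive ordinal $\delta$ and an $F$-linear recursive matroid with $\operatorname{sw}(\mathcal L)=\delta$ that has no $A$-recursive SwBC-learner with at most $\delta+1$ switches. It has a recursive SwEx-learner with $\delta+2$.*

**Proof.** Choose a hyperarithmetical function $h$ that no $(A\oplus K)$-recursive function majorizes. By (H1), there are uniformly recursive trees $T_{n,k}$ that are well-founded iff $k\ne h(n)$, and a recursive ordinal $\gamma$ bounding the ranks of the well-founded ones.

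Let the root of $T$ have label $\gamma+2$. Its children are the nodes $\nu_n=(n)$, with label $\gamma+1$ and $\kappa$-value 0. The remaining nodes are the sequences
$$(n,(t_1,\beta_1,k_1,m_1),\ldots,(t_l,\beta_l,k_l,m_l))$$
with $(t_1,\ldots,t_l)\in T_{n,k_1}$, $\gamma\ge\beta_1>\cdots>\beta_l$ and $k_i,m_i\in\mathbb N$. Such a node has label $\beta_l$ and $\kappa$-value $k_l$. Put $\delta=2\gamma+2$. Theorem 3.2 gives a recursive learner with $\delta+2$ switches.

Fix an infinite branch of $T_{n,h(n)}$. Consider the nodes $j$ below $\nu_n$ that have $k_1=h(n)$ and whose $t$-coordinates follow this branch. By induction on labels, $(j,k)$ is $o(j)$-rich for all these $j$ and all $k$. Hence $(\nu_n,h(n))$ is $(\gamma+1)$-rich. Lemma 4.1 gives $\operatorname{sw}(\mathcal L)\ge\delta$ and excludes $A$-recursive learners with $\delta+1$ switches.

For the upper bound we rearrange the tree, noneffectively, keeping the same flats. Make each child $j$ of $\nu_n$ with $\kappa(j)=h(n)$ a child of the root, moving its descendants with it. Replace $B_{\nu_n}$ by $B_{\nu_n}-U(\nu_n,h(n))$, which is still infinite. A moved node $i\succeq j$ satisfies
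$$H_i\subseteq U(\nu_n,h(n))\cup\bigcup_{j\preceq i'\preceq i}B_{i'}.$$
So $H_i$ misses the new $B_{\nu_n}$, and the hypotheses of Lemma 3.1 hold for the new tree.

Moved nodes keep their labels, which are at most $\gamma$. Give each unmoved proper descendant of $\nu_n$ the rank of $(t_1,\ldots,t_l)$ in $T_{n,k_1}$, which is less than $\gamma$. Label $\nu_n$ by $\gamma$ and the root by $\gamma+1$. Lemma 3.1 yields a learner with $2(\gamma+1)=\delta$ switches. □

## 5. Matroids over finite fields

The construction above needs infinitely many scalars. The next theorem shows that this is unavoidable.

**Theorem 5.1.** *Let $F$ be finite and let $\mathcal L$ be the class of r.e. flats of an $F$-linear recursive matroid. If some SwBC-learner for $\mathcal L$ has an ordinal bound on its switches, then $\operatorname{sw}(\mathcal L)\le2$. If in addition $\mathcal L=\mathcal L(V)$, then $\operatorname{sw}(\mathcal L)\le1$.*

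**Proof.** We may assume that the dimension is infinite. Let $G$ be the vector space of all recursive functions of the form $f\circ v$, where $f$ is a linear functional vanishing on $V$. The zero set of each $g\in G$ is a recursive flat. Write $x\sim y$ if $g(x)=g(y)$ for all $g\in G$.

*Claim 1. Every large flat $W$ is a union of $\sim$-classes.*

By Lemma 2.2(a), $X=\Phi(W\cup D)$ for some finite $D$. Given $y\notin W$, choose a functional $f$ that vanishes on $V+\operatorname{span}v(W)$ but not at $v(y)$. To compute $f(v(x))$, search for an expression of $v(x)$ as a member of this r.e. space plus a combination of $v(D)$. Thus $f\circ v\in G$, and it separates $y$ from every member of $W$.

*Claim 2. Every large flat $W$ contains a $\sim$-class of infinite dimension.*

Suppose not. The sets of finite dimension form an ideal, so some ultrafilter on $X$ contains $W$ and no set of finite dimension. Let $\mathcal U$ consist of the r.e. flats $Z\subseteq W$ in this ultrafilter. Its members are large, and it is closed under finite intersections. Since $F$ is finite, each $g\in G$ takes a constant value $t(g)$ on a set in the ultrafilter. The map $t$ is linear.

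For finite $P\subseteq W$, put
$$Y_P=\bigcap\{Z\in\mathcal U:P\subseteq Z\}.$$
The functions $g\in G$ that vanish on $P$ and satisfy $t(g)=0$ form a subspace $G_0$ of codimension at most $|P|+1$. For $g\in G_0$, the flat $W\cap g^{-1}(0)$ belongs to $\mathcal U$ and contains $P$, so $g$ vanishes on $Y_P$. Consequently $Y_P$ meets at most $|F|^{|P|+1}$ classes. These classes lie in $W$ and have finite dimension. Thus $Y_P$ is a small flat.

Call $(P,N)$ *good* if $\mathcal U$ meets $\mathcal L(P,N)$. The pair $(\emptyset,\emptyset)$ is good. By Theorem 2.3(b), there is therefore a least $\alpha$ such that some good $(P,N)$ lies in some $S^y_\alpha$. Take $Z\in\mathcal U\cap\mathcal L(P,N)$.

If $y=1$, applying the definition to $Z$ gives a good pair at an earlier stage. If $y=0$, apply the definition to $Y_P$. We obtain a finite $N'$ missing $Y_P$, with $(P,N')$ at an earlier stage. Each element of $N'$ is omitted by some member of $\mathcal U$ containing $P$, and intersecting these members shows that $(P,N')$ is good. Both cases contradict the choice of $\alpha$. This proves Claim 2.

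Now let $x$ have a class of infinite dimension. Any small flat containing $x$ omits some $y\sim x$. By Claim 1, $(\{x\},\{y\})\in S^1_0$. Hence $(\{x\},\emptyset)\in S^0_1$. By Claim 2, every large flat contains such an $x$, so $(\emptyset,\emptyset)\in S^1_2$.

For $\mathcal L(V)$, the classes are the cosets of one subspace $R$, which has infinite dimension over $V$ by Claim 2. Every large space contains $R$, and every small space omits an element of $R$. Hence $(\emptyset,\emptyset)\in S^0_1$. □

**Example 5.2.** Over every finite field there is a linear recursive matroid with $\operatorname{sw}(\mathcal L)=2$ for which a recursive *SwBC*-learner attains this bound.

**Proof.** We build an r.e. space $V$ and recursive functionals $f_i$, with indices computable in the limit. With $Z_e=\bigcap_{i<e}\ker f_i$, they will satisfy the following conditions.

1. The functional $f_i$ vanishes on $V+E_{3i}$, and $\dim(V\cap E_{3n})\le n$ for all $n$.
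2. If $V_e\supseteq V$ has infinite dimension over $V$, then $Z_e\subseteq V_e$.
3. The codimensions of the $Z_e$ are unbounded.

Start with $V^0=\{0\}$ and all $f_i=0$. Visit each of the following requirements at infinitely many stages $s$. To *initialize* $j$ means to set $f_j=0$ and cancel the witnesses of all $Q_{e,j}$.

- $Q_{e,i}$, for $e\le i$. Let $S$ be the span of $V^s$, $E_{3i}$ and the current witnesses of all $Q_{e',i}$. If $Q_{e,i}$ has no witness and some $w\in V_{e,s}-S$ has $f_j(w)=0$ for all $j<i$, appoint $w$ as its witness. Redefine $f_i$ so that $f_i(w)=1$, keeping its values on $S$. Initialize all $j>i$.
- $R_r$, for $r=\langle e,x\rangle$. If $R_r$ has never acted and some $w\in V_{e,s}$ has $x-w\notin V^s+E_{3r}$ and $f_j(x-w)=0$ for all $j\le r$, add $x-w$ to the generators of $V$. Initialize all $j>r$.

By induction on $i$, each $f_i$ and its witnesses change finitely often. The functional $f_i$ always vanishes on $V^s+E_{3i}$. Only the $R_r$ with $r<n$ can enlarge $V^s\cap E_{3n}$, each by at most one dimension. This proves condition 1, so $V$ has infinite codimension.

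Let $V_e$ be as in condition 2. Every $V_e\cap Z_i$ has infinite dimension over $V$. Hence each $Q_{e,i}$ obtains a permanent witness $w_i\in V_e\cap Z_i$ with $f_i(w_i)=1$. Taking $V_e=V_\infty$ gives condition 3.

Now let $x\in Z_e$ and $r=\langle e,x\rangle$. The values $f_j(w_i)$ form a triangular system, so some combination $w$ of the $w_i$ has $x-w\in Z_{r+1}$. Adding a suitable element of $V_e\cap Z_{r+1}$ to $w$ ensures that $x-w\notin V+E_{3r}$. Thus $R_r$ acts at some stage, and $x\in V_e$. This proves condition 2.

By conditions 1 and 2, a large $W\in\mathcal L(V)$ contains $Z_n\cap E_{3n}$, so $\dim(W\cap E_{3n})\ge2n$ for all $n$. If instead $W$ has finite dimension $d$ over $V$, then $\dim(W\cap E_{3n})\le n+d$. Therefore
$$W\text{ is small}\iff |W\cap E_{3n}|<|F|^{2n}\text{ for some }n.$$
Finitely many negative data suffice to verify the right-hand side.

Our matroid is the affine geometry of $V_\infty/V$, represented by $x\mapsto(1,x)$ in $F\oplus V_\infty$ modulo $0\oplus V$. Its r.e. flats are $\emptyset$ and the cosets of members of $\mathcal L(V)$. The learner requests positive data and conjectures $\emptyset$ until some $y$ appears. It then requests negative data, which translate into negative data for $W=\{x-y:x\in Y\}$, where $Y$ is the target. If these show that $W$ is small, it returns permanently to mode 1 and conjectures $\Phi(P)$.

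While in mode 0, at round $t$, it looks for the least $e\le t$ such that the current version of $y+Z_e$ misses $N$. If there is one, it conjectures the union of those cosets of this $Z_e$ that miss $N$. On a large target, $e$ converges to the least number with $Z_e\subseteq W$. This space has finitely many cosets, so the conjectures are eventually correct.

Finally, $(\emptyset,\emptyset)\notin S^1_1$, since every finite set lies in a small flat. If $(\emptyset,\emptyset)$ were in $S^0_1$, the empty flat would yield a finite set meeting every large flat. By condition 3, some coset of some $Z_e$ misses that set, and such cosets are large. So two switches are necessary. □

**Corollary 5.3.** *The switch complexities of learnable $F$-linear recursive matroids are exactly $0,1,2,\infty$ if $F$ is finite. They are exactly the recursive ordinals and $\infty$ if $F$ is an infinite recursive field.*

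**Proof.** By the preceding results, it remains to realize 1 over finite fields and $\infty$ over all fields. For the first, take $\mathcal L(V)$ from Example 5.2 and start its learner in mode 0 with $y=0$.

For the second, take the learnable matroid of [5, Example 5.5]. Its flats are the unions of blocks of a partition of $\mathbb N$ into finite intervals, where $n$ and $n+1$ share a block iff $n$ belongs to a fixed maximal set. Over any field, it is represented by the $\epsilon_n$ modulo the corresponding differences $\epsilon_n-\epsilon_{n+1}$. Use this representation over the two-element field. The characteristic function of each block belongs to $G$, so all $\sim$-classes are finite. Claim 2 then rules out an ordinal bound. □

We leave open whether Theorem 5.1 remains true for matroids when all learners are required to be recursive.

## 6. Explanatory learning of vector spaces

The implication (d) ⇒ (a) of [5, Theorem 3.1] states that, over the rationals, $\mathcal L(V)$ has a recursive *SwEx*-learner only if $V$ has finite codimension. Its proof shows that $V$ is recursive and then chooses an infinite recursive sequence independent over $V$. This step is valid over finite fields. Over infinite fields, deciding membership in $V$ does not suffice to decide independence over $V$.

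That phenomenon, and the method of preserving independence used below, go back to Shore [13], Remmel [11], and Nerode and Remmel [10]. We use the method to show that the implication itself fails.

**Theorem 6.1.** *Over every infinite recursive field there is a 0-thin space $V$ such that $\mathcal L(V)$ has a recursive SwEx-learner with one switch.*

**Proof.** Let $X_s$ consist of the first $s$ vectors together with $\epsilon_0,\ldots,\epsilon_{2s}$. Start with $V^0=\{0\}$. At stage $s$, take the least $r=\langle e,x\rangle\le s$, if any, that has not acted and for which $V_{e,s}+V^s$ has dimension greater than $r$ over $V^s$. Choose
$$u\in(x+V_{e,s})\setminus\bigcup_{D\subseteq X_s,\ |D|\le r}(V^s+\operatorname{span}D).$$
Such a $u$ exists because finitely many proper affine subspaces cannot cover an affine space over an infinite field. Requirement $r$ acts by setting $V^{s+1}=V^s+Fu$. If there is no such $r$, let $V^{s+1}=V^s$.

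This action preserves the independence over $V^s$ of any list of at most $r$ vectors from $X_s$. Let $s_k$ be the least stage from which no requirement $r<k$ acts. For $s\ge s_k$, a list of $k$ vectors from $X_s$ is then independent over $V$ iff it is independent over $V^s$.

Since $\dim V^s\le s$, independent lists of every length exist, so $V$ has infinite codimension. If $V_e\supseteq V$ has infinite dimension over $V$, then every requirement $\langle e,x\rangle$ acts, and $V_e=V_\infty$. Thus $V$ is 0-thin.

The numbers $s_k$ are computable in the limit. At round $t$, test a list of length $k$ for independence over $V^s$, where $s$ is at least the current approximation to $s_k$ and $X_s$ contains the list. For each fixed $k$, from some round on this test decides independence over $V$ correctly for all lists of length $k$ at once.

The learner requests negative data and conjectures $V_\infty$ until a datum appears. It then switches permanently to positive data. In each later round it builds a list afresh, scanning the positive data in order of arrival and appending a datum whenever the extended list passes the test. It outputs an index, computed from the list, for the span of $V$ and the list.

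A target other than $V_\infty$ has some finite dimension $d$ over $V$. Once the tests for lengths up to $d+1$ are correct, the list is the true greedy basis of the data over $V$. It stabilizes when the data span the target over $V$. Hence the hypotheses converge to one correct index. □
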